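# Small Sample Spaces for $L^p$-Differences over Doubling Subsets of Hilbert Space, with the Optimal Exponent for $p\le 4/3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The streaming algorithm of Fong and Strauss rests on a random function $f$ with $E(f(x)-f(y))^2=(1\pm\varepsilon)|x-y|^p$. We ask how small the sample space of such a function can be when $x$ and $y$ range over an arbitrary doubling subset $X$ of Hilbert space. The least size is also the least dimension of a near-isometric Euclidean embedding of the snowflake $(X,\|x-y\|^{p/2})$.

Suppose that a ball of radius $R$ in $X$ holds $O((R/r)^\kappa)$ points that are $r$ apart. For fixed $p\in(0,2)$ and fixed packing constants, we show that size $\varepsilon^{-2\kappa/(\kappa+2\beta)}\,\mathrm{polylog}(1/\varepsilon)$ suffices, where $\beta=\min(p,4-2p)$. The exponent is always below the Johnson–Lindenstrauss exponent 2. The best published exponent we know for general doubling sets is 3.

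For $p\le4/3$ we prove a matching lower bound, up to logarithmic factors, for every regular set of dimension $\kappa$. In that range the optimal exponent of every doubling set, taken as a limit superior, depends only on its Assouad dimension and on $p$. For $4/3<p<2$ a gap remains.

## 1 Introduction

Suppose that the values $a_i$ and $b_i$ of two functions arrive in a stream, and that we want to approximate $\sum_i|a_i-b_i|^p$. Fong and Strauss [FS00] reduce this problem to the case $p=2$, which was solved in [AMS96]. Their main technical step builds a random function $f$ on $\{0,\dots,M-1\}$ such that

$$E\,(f(x)-f(y))^2=(1\pm\varepsilon)\,\|x-y\|^p\quad\text{for all }x,y. \tag{1}$$

One draw of their function uses $O(\log(M)/\varepsilon)$ random bits.

We study how far this step can be improved, both in its randomness and in the values it accepts. A stream may report a vector, such as a traffic profile or a feature vector, in place of a number. Such vectors may span infinitely many dimensions and still have few degrees of freedom. The usual way to express this is to assume that they lie in a *doubling* subset $X$ of Hilbert space.

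Our main result is the following.

> Let $X$ be a regular subset of Hilbert space of dimension $\kappa$, and fix $0<p\le4/3$. The smallest sample space of a function satisfying (1) on $X$ has size $\varepsilon^{-2\kappa/(\kappa+2p)}$, up to factors polylogarithmic in $1/\varepsilon$. The upper bound needs only a packing condition on $X$. Neither bound depends on the dimension of the span of $X$.

### 1.1 Sample Spaces and Snowflakes

A function satisfying (1) on $d$ sample points is the same thing as a map $F:X\to\mathbb R^d$ with $\|F(x)-F(y)\|^2=(1\pm\varepsilon)\|x-y\|^p$. Gottlieb and Krauthgamer [GK15] showed that, for doubling $X$ and $p<2$, such a map exists with $d=\tilde O(\varepsilon^{-4})$. Bartal, Recht and Schulman [BRS11] improved this to $\tilde O(\varepsilon^{-3})$.

Both constructions apply the Johnson–Lindenstrauss lemma locally, so $\varepsilon^{-2}$ is a natural limit for them. We show that this limit can be passed for every doubling set and every $p\in(0,2)$. For $p\le4/3$ we find the exponent at which improvement stops.

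### 1.2 Organization

Section 2 gives the definitions and a rank-reduction lemma. Section 3 contains the construction and the lower bound. Section 4 compares them with earlier work and lists what remains open. The symbol □ closes the proof of a lemma, and ■ closes the other proofs.

## 2 Background

### 2.1 The Model

A set is *$r$-separated* if distinct points are at distance at least $r$. An *$r$-net* is a maximal $r$-separated subset. We write $B(x,R)$ for a closed ball.

Let $\kappa>0$. A subset $X$ of a real Hilbert space is *$(A,\kappa)$-homogeneous* if, for all $x\in X$ and $0<r\le R$, every $r$-separated subset of $X\cap B(x,R)$ has at most $A(R/r)^\kappa$ points. This property passes to subsets and to rescalings. A set is doubling exactly when it is homogeneous for some $(A,\kappa)$. The infimum of the possible $\kappa$ is its *Assouad dimension*.

We call $X$ *$\kappa$-regular* if it is $(A,\kappa)$-homogeneous and, for every $N\ge2$, it contains $N$ points whose largest distance is $O(N^{1/\kappa})$ times their smallest. Examples are $\mathbb Z^k$, $\mathbb R^k$ and all Ahlfors $\kappa$-regular sets with more than one point. The curve $t\mapsto 1_{[0,t]}$ in $L^2$ is 2-regular and has infinite-dimensional span.

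When a pair $x,y$ is under discussion, we write $\rho=\|x-y\|$ and $\Delta G=G(x)-G(y)$ for any map $G$. Let $d_p(X,\varepsilon)$ be the least $d\ge1$ for which some $F:X\to\mathbb R^d$ satisfies

$$\big|\,\|\Delta F\|^2-\rho^p\,\big|\le\varepsilon\rho^p\quad\text{for all }x,y\in X. \tag{2}$$

This is the least size of a sample space for (1). Given $f$, put $F_\omega=\sqrt{\Pr(\omega)}\,f_\omega$. Given $F$, put $f_\omega=\sqrt d\,F_\omega$ with $\omega$ uniform.

Logarithms are to base 2 unless written $\ln$.

### 2.2 Rank Reduction with Exact Constraints

The next lemma is a Johnson–Lindenstrauss lemma that also preserves about $d^2$ prescribed inner products exactly.

**Lemma 1** *Let $\mathcal U$ be a set of $N\ge2$ vectors and $\mathcal P$ a set of $q$ pairs of vectors, all in a finite-dimensional Euclidean space. There is an absolute constant $C$ such that, for $d\ge C(\sqrt q+\log N)$, some linear map $T$ into $\mathbb R^d$ satisfies*

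$$\langle Tu,Tv\rangle=\langle u,v\rangle\quad\text{for }(u,v)\in\mathcal P,$$

$$|\langle Tu,Tv\rangle-\langle u,v\rangle|\le C\sqrt{\log(N)/d}\;\|u\|\,\|v\|\quad\text{for }u,v\in\mathcal U .$$

**Proof.** By polarization, it suffices to preserve $\mathcal P$ exactly and to preserve the squared norms of the nonzero vectors $u/\|u\|\pm v/\|v\|$ up to relative error $O(\sqrt{\log(N)/d})$. Call these the test vectors. Let $N'\le 2N^2$ be their number, and put $\ell=\ln(2N')$.

Suppose the vectors currently lie in $\mathbb R^r$ with $r>d\ge4\sqrt q$, and normalize the test vectors. Put $\mu=r/\ell$ and $\theta=\sqrt{r\ell}/4$. Consider the symmetric matrices $S$ with $-I\preceq S\preceq I$ and $u^{\mathsf T}Sv=0$ for all $(u,v)\in\mathcal P$. Among them, choose one that maximizes

$$\Theta(S)=\|S\|_F^2-\mu\,h(S),\qquad h(S)=\ln\sum_{w\text{ test}}\big(e^{\theta w^{\mathsf T}Sw}+e^{-\theta w^{\mathsf T}Sw}\big).$$

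We have $\Theta(S)\ge\Theta(0)=-r$ and $\|S\|_F^2\le r$, so $h(S)\le2\ell$. Hence $|w^{\mathsf T}Sw|\le8\sqrt{\ell/r}$ for every test vector $w$.

We claim that at least $r/2$ eigenvalues of $S$ are $\pm1$. Suppose not. Let $\mathcal W$ be the space of symmetric matrices that are supported on the span of the other eigenvectors and satisfy the $q$ linear constraints. Then $\dim\mathcal W>r^2/8-q\ge r^2/16$, and $S$ can be moved a little in both directions along any element of $\mathcal W$.

The second derivative of $h$ in direction $B$ is at most $\theta^2$ times a weighted average of $(w^{\mathsf T}Bw)^2$, with weights independent of $B$. Since $\|ww^{\mathsf T}\|_F=1$, the sum of these derivatives over an orthonormal basis of $\mathcal W$ is at most $\theta^2$. The corresponding sum for $\Theta$ is therefore at least $2\dim\mathcal W-\mu\theta^2>0$. This contradicts maximality and proves the claim.

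After replacing $S$ by $-S$ if necessary, $(I+S)^{1/2}$ has rank at most $3r/4$. It preserves $\mathcal P$ exactly, and it changes the squared norm of each test vector by a factor $1\pm8\sqrt{\ell/r}$.

Repeat this step until the dimension is at most $d$. The dimensions fall geometrically, so the relative errors sum to at most $60\sqrt{\ell/d}$. This is at most 1 when $C$ is large, and the lemma follows. □

## 3 The Construction and Its Optimality

We prove the following three statements. In each of them $X$ is a subset of a real Hilbert space.

**Theorem 2** *Let $0<p<2$ and $\beta=\min(p,4-2p)$. If $X$ is $(A,\kappa)$-homogeneous and $0<\varepsilon<1/2$, then*

$$d_p(X,\varepsilon)\le C\,\varepsilon^{-2\kappa/(\kappa+2\beta)}\log^C(1/\varepsilon),$$

*where $C$ depends only on $p$, $\kappa$ and $A$.*

**Theorem 3** *Let $0<p<2$, and let $X$ be $(A,\kappa)$-homogeneous. Suppose $X$ contains $N\ge2d+2$ points with all distances in $[r,R]$. If $d_p(X,\varepsilon)\le d$, then*

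$$\varepsilon\ge c\,N^{-1/2}(r/R)^p,$$

*where $c>0$ depends only on $p$, $\kappa$ and $A$.*

**Corollary 4** *Let $0<p\le4/3$.*

1. *If $X$ is $\kappa$-regular, then $d_p(X,\varepsilon)$ is $\Omega(\varepsilon^{-2\kappa/(\kappa+2p)})$ and $\tilde O(\varepsilon^{-2\kappa/(\kappa+2p)})$.*
2. *If $X$ is doubling with Assouad dimension $\kappa$, then*

$$\limsup_{\varepsilon\to0}\frac{\log d_p(X,\varepsilon)}{\log(1/\varepsilon)}=\frac{2\kappa}{\kappa+2p}.$$

### 3.1 Intuition

Write $\rho^p$ as a sum of contributions from dyadic scales, and look at scale 1. Suppose its contribution were a sum of orthogonal pieces of bounded dimension, one for each unit cell of $X$.

With $d\approx L^\kappa$ coordinates, pieces within distance $L$ of each other can be kept exactly orthogonal. More distant pieces can be rotated at random, which gives inner products of about $d^{-1/2}$. Errors then occur only for pairs with $\rho^p\ge L^p$. The relative error is thus $d^{-1/2}L^{-p}=d^{-1/2-p/\kappa}$.

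Two obstacles stand in the way. First, the decomposition into pieces must be almost exact. A smooth cutoff of width $L$ costs about $L^{-2}=d^{-2/\kappa}$, which is too much when $\kappa$ is large. We obtain an exact decomposition by adding Gaussian noise to a point and recording the nearest net point.

Second, the pieces do not have bounded dimension. We split each one into levels of growing dimension and shrinking norm. The last level, which we call the *tail*, is compressed by Lemma 1.

### 3.2 Construction of $f$

#### 3.2.1 Overview

It suffices to treat finite $X$. To see this, fix $x_0\in X$. The maps with $\|F(x)\|\le2\|x-x_0\|^{p/2}$ for all $x$ form a compact set in the product topology, and each condition in (2) is closed. Solutions for all finite subsets therefore give a solution for $X$. From now on $X$ is a finite subset of some $\mathbb R^n$.

By a change of variables, there is a constant $c_p>0$ with

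$$\rho^p=2c_p\int_0^\infty\big(1-e^{-\rho^2/8\sigma^2}\big)\sigma^{p-1}\,d\sigma. \tag{3}$$

Let $\psi(\rho)$ be the part of the right side that comes from $1\le\sigma\le2$, and put $\psi_j(\rho)=2^{jp}\psi(2^{-j}\rho)$. Then $\rho^p=\sum_{j\in\mathbb Z}\psi_j(\rho)$ and $\psi(\rho)\le C\min(1,\rho^2)$.

Put $\alpha=p/2$ and $\gamma=\min(\alpha,1-\alpha)$. Fix integers $K_1\ge(\kappa/2+\beta)/\gamma$ and $K\ge2K_1+\kappa/2+\beta$. For a parameter $L=2^I\ge4$, set

$$\eta=L^{-\kappa/2-\beta},\qquad\delta=L^{-K},\qquad\lambda=C_1\log L.$$

Here $C_1\ge1$ is a constant that is fixed in the proof of Lemma 7. These choices give

$$L^{-K_1\gamma}\le\eta,\qquad\delta L^{2K_1}\le\eta,\qquad\eta L^{Kp}\ge1. \tag{4}$$

All constants below depend only on $p$, $\kappa$ and $A$. We write $u\lesssim v$ for $u\le C(\log L)^Cv$.

We first approximate $\psi$ on a $\delta$-separated set. In Section 3.3 we combine the scales.

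#### 3.2.2 Localization

**Lemma 5** *Let $Y\subset\mathbb R^n$ be finite, and let $\mathcal N$ be a 1-net of $Y$. There are maps $g_a$, for $a\in\mathcal N$, from $Y$ into Hilbert spaces, such that*

$$\sum_a\|\Delta g_a\|^2=\psi(\rho),\qquad\sum_a\|g_a(x)\|^2\le C,\qquad\|g_a(x)\|^2\le Ce^{-\|x-a\|^2/128}.$$

*The constant $C$ depends only on $p$.*

**Proof.** Let $\varphi_{\sigma,x}$ be the square root of the density of the Gaussian with mean $x$ and covariance $\sigma^2I$. Then $\langle\varphi_{\sigma,x},\varphi_{\sigma,y}\rangle=e^{-\rho^2/8\sigma^2}$ in $L^2(\mathbb R^n)$.

Let $V_a\subset\mathbb R^n$ be the Voronoi cell of $a$ with respect to $\mathcal N$. Define $g_a(x)\in L^2([1,2]\times V_a)$ by

$$g_a(x)(\sigma,z)=\sqrt{c_p\,\sigma^{p-1}}\;\varphi_{\sigma,x}(z).$$

The cells partition $\mathbb R^n$ up to a null set, which gives the first two statements. For a standard Gaussian vector $\xi$, we also have

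$$\|g_a(x)\|^2=c_p\int_1^2\sigma^{p-1}\Pr(x+\sigma\xi\in V_a)\,d\sigma .$$

Put $h=\|x-a\|$. We may assume $h\ge2$. Choose $b\in\mathcal N$ with $\|x-b\|<1$. The cell $V_a$ lies in the half-space of points at least as close to $a$ as to $b$. The distance from $x$ to this half-space is

$$\frac{h^2-\|x-b\|^2}{2\|a-b\|}\ge\frac{h-\|x-b\|}2\ge\frac h4 .$$

Since $\sigma\le2$, the one-dimensional Gaussian tail bound shows that the probability is at most $e^{-h^2/128}$. □

#### 3.2.3 Compressing a Lipschitz map on a ball

**Lemma 6** *Let $Y$ be $\delta$-separated and $(A,\kappa)$-homogeneous. Let $a\in Y$ and $Z=Y\cap B(a,2\lambda)$, and let $g$ be an $O(1)$-Lipschitz map from $Z$ into a Hilbert space. There is a linear map $T$ from the span of $g(Z)$ into $\mathbb R^D$, with $D\lesssim L^\kappa$, such that for all $x,y\in Z$,*

$$\big|\|T\Delta g\|^2-\|\Delta g\|^2\big|\lesssim\min(\eta\rho^p,\rho^2),$$

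$$\big|\|Tg(x)\|^2-\|g(x)\|^2\big|\lesssim L^{-\kappa/2}\|g(x)\|^2.$$

**Proof.** Define integers $m_0$ and $m_1$ by $4\lambda\le2^{-m_0}<8\lambda$ and $2^{-m_1}=\delta$. Choose nested $2^{-m}$-nets $Z_m$ of $Z$ for $m_0\le m\le m_1$, so that $Z_{m_1}=Z$. Let $\pi_mx$ be a point of $Z_m$ at distance less than $2^{-m}$ from $x$.

An *$m$-edge* is an ordered pair $e=(z,z')$ in $Z_m$ with $\|z-z'\|\le3\cdot2^{-m}$. Put $v_e=g(z)-g(z')$, so that $\|v_e\|\le C2^{-m}$.

Let $\mathcal P$ consist of the pairs $(v_e,v_{e'})$, with $e$ an $m$-edge and $e'$ an $m'$-edge, for which some integer $s\in[m_0,\min(m,m')]$ has two properties. The first endpoints of $e$ and $e'$ are within $3\cdot2^{-s}$ of each other, and

$$2^{-m-m'}>L^{-\beta}2^{-sp}. \tag{5}$$

We count these pairs for fixed $(s,m,m')$. There are $\lesssim2^{m\kappa}$ choices of $e$, and then $O(2^{(m'-s)\kappa})$ choices of $e'$. By (5), the count is $\lesssim(L^\beta2^{s(p-1)})^\kappa$.

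- If $p\le1$, then $2^{s(p-1)}\lesssim1$ because $s\ge m_0$. Also $\beta\le2$.
- If $p>1$, then (5) and $m,m'\ge s$ give $2^{s(2-p)}<L^\beta$. Hence $L^\beta2^{s(p-1)}<L^{\beta/(2-p)}\le L^2$.

In both cases the count is $\lesssim L^{2\kappa}$. There are $\lesssim1$ triples $(s,m,m')$, so $|\mathcal P|\lesssim L^{2\kappa}$.

Apply Lemma 1 to $\mathcal P$ and to the $L^{O(1)}$ vectors $g(x)$ and $g(x)-g(y)$, using a dimension $D$ with $L^\kappa\le D\lesssim L^\kappa$. This gives the second inequality of the lemma and the bound $\rho^2$ in the first.

For the remaining bound, let $2^{-s-1}<\rho\le2^{-s}$. Then $m_0\le s\le m_1$, and

$$\Delta g=v_{(\pi_sx,\pi_sy)}+\sum_{m=s+1}^{m_1}\big(v_{(\pi_mx,\pi_{m-1}x)}-v_{(\pi_my,\pi_{m-1}y)}\big).$$

This sum has $\lesssim1$ terms, and the first endpoints of its edges are within $3\cdot2^{-s}$ of each other.

Expand the squared norm. If two of the edges satisfy (5), their inner product is preserved exactly. Otherwise it changes by

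$$\lesssim L^{-\kappa/2}2^{-m-m'}\le\eta\,2^{-sp}\le4\eta\rho^p.\qquad\square$$

#### 3.2.4 One scale

**Lemma 7** *Let $Y\subset\mathbb R^n$ be finite, $\delta$-separated and $(A,\kappa)$-homogeneous. There is a map $G:Y\to\mathbb R^D$, with $D\lesssim L^\kappa$, such that for all $x,y\in Y$,*

$$\|G(x)\|\lesssim1,\qquad\big|\|\Delta G\|^2-\psi(\rho)\big|\lesssim\min(\eta\rho^p,\rho^2).$$

**Proof.** Call an error *admissible* if it is $\lesssim\min(\eta\rho^p,\rho^2)$. We start from the maps $g_a$ of Lemma 5 and proceed in four steps.

*Step 1: truncation.* Put $Y_a=Y\cap B(a,\lambda)$, and redefine $g_a$ to be zero outside $Y_a$. By Lemma 5 and homogeneity, the vector $(g_a(x))_a$ moves by at most $\eta\delta^2$, provided that $C_1$ is large enough.

Distinct points have $\rho\ge\delta$. Hence the error in $\sum_a\|\Delta g_a\|^2$ is admissible, and each $g_a$ remains $O(1)$-Lipschitz on $Y$. Each point now lies in the support of $\lesssim1$ of the maps.

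*Step 2: levels.* Choose nested $2^{-i}$-nets of $Y_a$ for $0\le i\le I$. Let $P_{a,i}$ be the orthogonal projection onto the span of the values of $g_a$ on the $i$th net. Its rank is $\lesssim2^{i\kappa}$. The Lipschitz bound gives $\|(1-P_{a,i})g_a(x)\|\le C2^{-i}$ for all $x$. Define

$$g_{a,0}=P_{a,0}\,g_a,\qquad g_{a,i}=(P_{a,i}-P_{a,i-1})\,g_a\quad(1\le i\le I),\qquad g_{a,I+1}=(1-P_{a,I})\,g_a .$$

These maps have mutually orthogonal ranges, so $\sum_i\|\Delta g_{a,i}\|^2=\|\Delta g_a\|^2$. Each is $O(1)$-Lipschitz, and $\|g_{a,i}(x)\|\le C2^{-i}$.

*Step 3: tails.* Replace $g_{a,I+1}$ by $T_a\,g_{a,I+1}$, where $T_a$ comes from Lemma 6. The error is admissible for pairs inside $B(a,2\lambda)$, and it is zero for pairs outside $Y_a$.

In the remaining case one point is in $Y_a$ and the other is outside $B(a,2\lambda)$. Then $\rho\ge1$ and the error is $\lesssim L^{-\kappa/2}L^{-2}\le\eta$, which is admissible. Only $\lesssim1$ indices $a$ affect any given pair, so the total error is admissible.

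Now, for every $0\le i\le I+1$, the map $g_{a,i}$ is supported in $Y_a$, has norm $\lesssim2^{-i}$, and takes values in a space of dimension $\lesssim2^{i\kappa}$.

*Step 4: sharing coordinates.* Fix $i$ and put $t=2\lambda L2^{-i}$, so that $t\ge\lambda$. Take a $t$-net $\mathcal M$ of $\mathcal N$, and assign each $a\in\mathcal N$ to some $\nu\in\mathcal M$ within distance $t$. Let $G_\nu$ be the direct sum of the maps $g_{a,i}$ assigned to $\nu$.

The map $G_\nu$ is supported in $B(\nu,2t)$ and has norm $\lesssim2^{-i}$. Its values span $\lesssim t^\kappa2^{i\kappa}\lesssim L^\kappa$ dimensions. We may therefore regard all the $G_\nu$ as maps into $\mathbb R^{D_1}$, where $L^\kappa\le D_1\lesssim L^\kappa$.

Color $\mathcal M$ greedily with $O(1)$ colors so that points of the same color are more than $5t$ apart. Within one color, the supports of the $G_\nu$ are then more than $t$ apart.

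Fix a color. For its points $\nu$, one at a time, choose orthogonal matrices $U_\nu$ such that

$$|\langle U_\nu G_\nu(x),U_{\nu'}G_{\nu'}(y)\rangle|\lesssim L^{-\kappa/2}4^{-i}\quad\text{whenever }\nu\ne\nu'\text{ and }\rho\le L^K. \tag{6}$$

This is possible for the following reason. When $U_\nu$ is chosen, it must satisfy only $L^{O(1)}$ nontrivial conditions involving earlier matrices, because $Y$ is $\delta$-separated and homogeneous. For unit vectors $u,v$ and a uniformly random orthogonal $U$, we have $\Pr(|\langle Uu,v\rangle|>\tau)\le2e^{-D_1\tau^2/2}$. A union bound now applies.

Put $H=\sum_\nu U_\nu G_\nu$, summing over the fixed color. Then $\|\Delta H\|^2=\sum_\nu\|\Delta G_\nu\|^2$, unless $x$ and $y$ lie in two different supports. In that case the error is $-2$ times the inner product in (6), and $\rho>t\ge\max(1,L2^{-i})$. There are two subcases.

- If $\rho\le L^K$, the error is $\lesssim L^{-\kappa/2}4^{-i}\le L^{-\kappa/2}(\rho/L)^p\le\eta\rho^p$, since $\beta\le p$.
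- If $\rho>L^K$, the error is $\lesssim1\le\eta\rho^p$, by (4).

In both subcases the error is also $\lesssim1\le\rho^2$, so it is admissible.

Let $G$ be the direct sum of the maps $H$ over all levels and colors. There are $O(\log L)$ of them, so $G$ has the required dimension, norm and error. □

### 3.3 All Scales, Correctness

**Proof** (of Theorem 2). For each $j\in\mathbb Z$, let $Y_j$ be a $\delta2^j$-net of $X$. Apply Lemma 7 to $2^{-j}Y_j$ and rescale. We obtain maps $F_j:Y_j\to\mathbb R^D$, with a common $D\lesssim L^\kappa$, such that

$$\big|\|\Delta F_j\|^2-\psi_j(\rho)\big|\lesssim\eta\rho^p\quad\text{on }Y_j. \tag{7}$$

Moreover, $F_j$ has norm $\lesssim2^{j\alpha}$ and Lipschitz constant $\lesssim2^{j(\alpha-1)}$.

Kirszbraun's theorem says that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Use it to extend $F_j$ to $X$. The norm bound persists, because $Y_j$ is a net. For all distinct $x,y\in X$ we then have

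$$\|\Delta F_j\|+\sqrt{\psi_j(\rho)}\;\lesssim\;2^{j\alpha}\min(1,2^{-j}\rho)\;\le\;\rho^\alpha\min(2^j/\rho,\ \rho/2^j)^\gamma. \tag{8}$$

Put $J=2K_1I$, fix $x_0\in X$, and define

$$F=\bigoplus_{k=0}^{J-1}\ \sum_{j\equiv k\ (\mathrm{mod}\ J)}\big(F_j-F_j(x_0)\big).$$

The series converge by (8), and $F$ has $JD\lesssim L^\kappa$ coordinates.

Fix $x\ne y$. Let $W$ be the set of $j$ with $L^{-K_1}\le2^j/\rho<L^{K_1}$. It contains exactly one integer from each residue class modulo $J$. By (4) and (8),

$$\sum_{j\notin W}\Big(\|\Delta F_j\|+\sqrt{\psi_j(\rho)}\Big)\lesssim\eta\rho^\alpha. \tag{9}$$

For $j\in W$, move $x$ and $y$ to points of $Y_j$ within distance $\delta2^j$. The new points are at most $3\rho$ apart. By Lemma 5, $\sqrt{\psi_j(\|x-y\|)}$ satisfies the triangle inequality. So (8) shows that the move changes both $\|\Delta F_j\|$ and $\sqrt{\psi_j}$ by $\lesssim\delta2^{j\alpha}$.

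Their squares therefore change by

$$\lesssim\delta2^{jp}\le\delta L^{2K_1}\rho^p\le\eta\rho^p.$$

Thus the estimate in (7) holds for $x,y$ themselves whenever $j\in W$. Summing over $W$ and using (9), we get

$$\Big|\sum_{j\in W}\|\Delta F_j\|^2-\rho^p\Big|\lesssim\eta\rho^p .$$

By (9) again, $\Delta F$ differs from $\bigoplus_{j\in W}\Delta F_j$ by a vector of norm $\lesssim\eta\rho^\alpha$. It follows that

$$\big|\|\Delta F\|^2-\rho^p\big|\le C(\log L)^C\,L^{-\kappa/2-\beta}\rho^p .$$

Take the least $L$ for which the factor multiplying $\rho^p$ is at most $\varepsilon$. Then $L^\kappa$ is at most $\varepsilon^{-2\kappa/(\kappa+2\beta)}$ times a factor polylogarithmic in $1/\varepsilon$. ■

### 3.4 The Lower Bound

**Proof** (of Theorem 3). Let $x_1,\dots,x_N$ be the given points, and let $F:X\to\mathbb R^d$ satisfy (2). Define the symmetric matrix

$$E_{st}=\|F(x_s)-F(x_t)\|^2-\|x_s-x_t\|^p .$$

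Then $\|E\|_F\le N\varepsilon R^p$.

Consider the vectors $w\in\mathbb R^N$ with $\sum_sw_s=0$ and $\sum_sw_sF(x_s)=0$. They form a space of dimension at least $N-d-1\ge N/2$. For such $w$ we have $\sum_{s,t}w_sw_t\|F(x_s)-F(x_t)\|^2=0$. By (3),

$$w^{\mathsf T}Ew=2c_p\int_0^\infty w^{\mathsf T}Q_\sigma w\;\sigma^{p-1}\,d\sigma,\qquad(Q_\sigma)_{st}=e^{-\|x_s-x_t\|^2/8\sigma^2}.$$

Each $Q_\sigma$ is a Gram matrix, so it is positive semidefinite. By homogeneity, its off-diagonal row sums are at most

$$\sum_{k\ge1}A(k+1)^\kappa e^{-k^2r^2/8\sigma^2}.$$

This is at most $1/2$ when $\sigma\le c_1r$, for a small constant $c_1>0$. For those $\sigma$ we have $Q_\sigma\succeq I/2$. Hence $w^{\mathsf T}Ew\ge c_2r^p\|w\|^2$ on the whole subspace.

So $E$ has at least $N/2$ eigenvalues that are at least $c_2r^p$. We conclude that $N\varepsilon R^p\ge\|E\|_F\ge c_2r^p\sqrt{N/2}$. ■

**Proof** (of Corollary 4). For $p\le4/3$ we have $\beta=p$. Theorem 2 gives the upper bound in part 1. Applied with exponents decreasing to the Assouad dimension, it also gives the upper bound in part 2.

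For the lower bound in part 1, put $d=d_p(X,\varepsilon)$. Take $N=2d+2$ points with $R/r=O(N^{1/\kappa})$. Theorem 3 gives $\varepsilon=\Omega(d^{-1/2-p/\kappa})$.

For the lower bound in part 2, we may assume $\kappa>0$. Let $0<\kappa'<\kappa$. Since $X$ is not $(A',\kappa')$-homogeneous for any $A'$, there are arbitrarily large $N$ for which $X$ contains $N$ points with $R/r\le2N^{1/\kappa'}$. Theorem 3 then gives

$$d_p\big(X,\;c'N^{-1/2-p/\kappa'}\big)>\lfloor N/2\rfloor-1,$$

with $c'>0$ independent of $N$. The limit superior is therefore at least $2\kappa'/(\kappa'+2p)$. Let $\kappa'$ tend to $\kappa$. ■

### 3.5 Cost

Padding $F$ with zero coordinates shows that (1) needs exactly $\lceil\log d_p(X,\varepsilon)\rceil$ fair random bits. For $\kappa$-regular $X$ and $p\le4/3$, this number is

$$\frac{2\kappa}{\kappa+2p}\log\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big).$$

For the domain $\{0,\dots,M-1\}$ of [FS00] and $p\le 4/3$, the least sample space has size $\min(M,\varepsilon^{-2/(1+2p)})$, up to factors polylogarithmic in $1/\varepsilon$. The upper bound follows from Theorem 2 and from the exact embedding in $M-1$ dimensions that (3) provides. For the lower bound, either $2d+2>M$, or Theorem 3 applies to $2d+2$ consecutive integers.

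The algorithm of [FS00] also needs a fourth-moment bound. To obtain one, take $f=\sum_\omega s_\omega F_\omega$, where the $s_\omega$ are 4-wise independent random signs. Then (1) holds and $E(\Delta f)^4\le3(E(\Delta f)^2)^2$. This version uses $O(\log(1/\varepsilon))$ random bits for every fixed doubling set and every fixed $p\in(0,2)$. The lower bound applies with or without the fourth-moment requirement.

## 4 Discussion

### 4.1 Relationship with Previous Work

Schoenberg [Sch38] proved that snowflakes of Hilbert space embed isometrically in Hilbert space, by means of identities such as (3). Kahane [Kah81] and Talagrand [Tal92] gave finite-dimensional near-isometric embeddings for the line. Kahane's dimension for $p=1$ is $O(1/\varepsilon)$, where Corollary 4 gives $\tilde\Theta(\varepsilon^{-2/3})$.

The closest results for general doubling subsets of Hilbert space are the bounds $\tilde O(\varepsilon^{-4})$ of [GK15] and $\tilde O(\varepsilon^{-3})$ of [BRS11], the latter as reported in [GK15]. Those bounds are polynomial in the doubling dimension, and ours is not. Our improvement concerns the dependence on $\varepsilon$ for fixed packing constants. The restriction $p<2$ is necessary, since some doubling subset of Hilbert space has no bi-Lipschitz embedding in any finite dimension [Ope26].

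Several of our tools are borrowed.

- Gaussian kernels at a single scale and Kirszbraun extension from a net appear in [BRS11, GK15].
- Grouping scales by residue class is due to Assouad [Ass83].
- Lemma 1 combines the dimension count of Barvinok and Pataki [Bar95, Pat98] with partial coloring [LM12]. Its potential function is in the style of [PV23]. Jain [Jai26] uses repeated rank reduction to obtain the sharp Johnson–Lindenstrauss dimension.
- Theorem 3 is a rank argument of the kind used by Alon [Alo03].

To our knowledge, the new ingredients are the exact localization in Lemma 5, the choice of exact constraints in Lemma 6, and the trade between level and cluster radius in Lemma 7.

### 4.2 The Range $4/3<p<2$

The lower bound holds for every $p\in(0,2)$. For a $\kappa$-regular set and $p>4/3$, we have shown only that the exponent lies between $2\kappa/(\kappa+2p)$ and $2\kappa/(\kappa+8-4p)$.

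The loss occurs in Lemma 6 alone. Reaching $\beta=p$ there would call for about $L^{\kappa p/(2-p)}$ exact constraints, while Lemma 1 supplies about $L^{2\kappa}$. We expect the lower bound to be the truth. A proof may have to let finer scales correct the errors of coarser ones.

### 4.3 Constants and Evaluation Time

We have not tried to reduce the logarithmic factors, whose exponent grows with $\kappa$. Our results concern the size of the sample space. They do not give a fast way to evaluate $f$ on a general set, and they make no new claim about the total workspace of a streaming algorithm. Whether a near-optimal sample space can be combined with fast evaluation on general doubling sets is left open.
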